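\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,times}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\gen}{gen}
\DeclareMathOperator*{\essup}{ess\,sup}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\est}{\hat\theta}
\newcommand{\out}{\hat\Theta^n}

\title{Algorithm-dependent Generalization Bounds\\ via One Swap at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalization error of a learning algorithm is controlled by the
Rademacher complexity of the outputs it can produce from a training
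sample and a ghost sample. Sachs, van Erven, Hodgkinson, Khanna and
\c{S}im\c{s}ekli proved this in expectation and, by a second and longer
argument, with high probability. We derive both statements from one
identity, which records the effect of swapping a single training point
with its ghost. The proof uses only Jensen's inequality, Markov's
inequality and $\cosh x\le e^{x^2/2}$. It also (i) halves the
high-probability bound, which makes the coefficient of the complexity
optimal; (ii) allows the essential supremum in that bound to be replaced
by an average over the ghost sample; and (iii) yields the known
consequences for fractal dimensions, stochastic gradient descent,
compression schemes and VC classes.
\end{abstract}

\section{Introduction}

A learning algorithm turns a sample $S^n$ into parameters $\est$, and
one would like the risk $R(\est)$ to be not much larger than the
empirical risk $\hat R(\est,S^n)$. Uniform bounds over the parameter
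space guarantee this, but they charge the algorithm for parameters that
it would never select. One remedy is to pair each training point with an
independent ghost point, and to consider only what the algorithm does
when given one point from each pair. This construction underlies the
almost exchangeable priors of \citet{audibert} and \citet{catoni} and
the conditional mutual information of \citet{steinke}.

\citet{sachs} combine it with Rademacher complexity. Let $\out$ be the
set of outputs obtained from the $2^n$ ways to choose between the
training sample $S_+^n=S^n$ and the ghost sample $S_-^n$. Their central
result, from which their other generalization guarantees are derived, is
their Lemma~2. It states that
\begin{equation}\label{eq:old-exp}
  \E\big[R(\est)-\hat R(\est,S^n)\big]\le 2\,\E\big[\Rad(\out,S_+^n)\big],
\end{equation}
and that, if each $\ell(\theta,\cdot)$ has its range in an interval of
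length $b$, then with probability at least $1-\delta$
\begin{equation}\label{eq:old-prob}
  R(\est)-\hat R(\est,S^n)\le 4\essup\Rad(\out,S_+^n)
  +b\sqrt{\frac{8\log(2/\delta)}{n}}.
\end{equation}

The difficulty lies in \eqref{eq:old-prob}. Changing one observation may
change $\est$ completely, so the usual bounded differences argument is
not available for the generalization error. \citet{sachs} therefore
start again, following \citet{anthony}. They compare the tail of the
generalization error at level $\epsilon$ with the tail of the gap
between ghost and training loss at level $\epsilon/2$, which requires
Hoeffding's inequality and a lower bound on $\epsilon$. They then
symmetrize a second time, apply McDiarmid's inequality conditionally on
both samples, and reconcile the two resulting constraints on $\epsilon$.
\citet[Theorem~1]{foster} had taken a similar route to a bound with a
larger set in place of $\out$. We know of no simpler proof of
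\eqref{eq:old-prob} in the literature. Other bounds for data-dependent
hypothesis sets, surveyed by \citet{leroux}, involve information terms
or stability assumptions.

\paragraph{Contributions}
We show that the second argument is unnecessary if the Rademacher signs
are introduced one at a time.
\begin{itemize}[itemsep=0pt,topsep=5pt,leftmargin=*]
\item In Section~\ref{sec:main} we prove \eqref{eq:old-exp} and a
sharper form of \eqref{eq:old-prob}, under the original hypotheses, by
applying one identity to the functions $x$ and $e^{\lambda x}$. There is
no comparison of tail events, no constraint on the deviation level, and
no appeal to a concentration theorem.
\item In Section~\ref{sec:consequences} we observe that the same proof
removes the essential supremum.
\item In Section~\ref{sec:applications} we deduce the applications of
\citet{sachs}, including their fractal dimension bounds. The covers used
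there are theirs. We include the short proofs so that none of their
results has to be assumed.
\end{itemize}
The ingredients of our proof have a long history. Introducing the ghost
sample inside a convex function is standard in empirical process theory.
\citet{panchenko} uses it to deduce tail bounds from concentration on
the discrete cube, and \citet[Lemma~28]{dupuis} use its exponential form
for a fixed hypothesis set. The estimate of a two-point average by
$\cosh$ is the elementary step behind the inequalities of
\citet{hoeffding} and \citet{azuma}. In the PAC-Bayesian setting,
\citet{grunwald} obtain bounds in expectation and in probability from a
single exponential inequality, with a complexity term that is averaged
over the ghost sample. Our observation is that, for $\out$, the swap
which introduces a sign also supplies the two-point average, so that
symmetrization and concentration become the same step.

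\section{Preliminaries}

\paragraph{Setting}
Let $S^n=(Z_1,\ldots,Z_n)$ consist of independent draws from a
distribution $\mathcal D$ on $\cZ$. The parameter set $\Theta$ lies in a
complete separable metric space. The loss
$\ell:\Theta\times\cZ\to\mathbb R$ and the algorithm
$\cA:\cZ^n\to\Theta$ are measurable. We write $\est=\cA(S^n)$ and
\[
  R(\theta)=\E_{Z\sim\mathcal D}[\ell(\theta,Z)],\quad
  \hat R(\theta,S^n)=\frac1n\sum_{i=1}^n\ell(\theta,Z_i),\quad
  \gen(S^n)=R(\est)-\hat R(\est,S^n),
\]
where $R(\est)$ is understood to be finite. For unbounded losses we
follow the usual convention that the loss of $\est$ is integrable, both
on the training points and on a fresh point. Appendix~\ref{app} shows
that this convention costs no generality.

\paragraph{Rademacher complexity}
Let $\E_\sigma$ denote the uniform average over $\sigma\in\{-1,+1\}^n$.
For a finite nonempty set $C\subseteq\Theta$, put
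\[
  \Rad(C,S^n)=\frac1n\,\E_\sigma\Big[\max_{\theta\in C}
  \sum_{i=1}^n\sigma_i\,\ell(\theta,Z_i)\Big]\ \ge 0.
\]

\paragraph{Covering numbers}
We write $\Cov(C,\epsilon)$ for the least number of balls of radius
$\epsilon$ that cover $C$. The loss is \emph{$L$-Lipschitz} if
$\ell(\cdot,z)$ is $L$-Lipschitz for every $z$. It is \emph{$L$-weakly
Lipschitz} if $\ell(\theta,z)-g(\theta)$ is $L$-Lipschitz for some
function $g:\Theta\to\mathbb R$.

\section{Generalization via Single Swaps}\label{sec:main}

Write the training sample as $S^n=S_+^n=(Z_1^{+1},\ldots,Z_n^{+1})$, and
let $S_-^n=(Z_1^{-1},\ldots,Z_n^{-1})$ be an independent copy.

\begin{definition}[\citealp{sachs}]
Let $S_\sigma^n=(Z_1^{\sigma_1},\ldots,Z_n^{\sigma_n})$ and
\[
  \out=\big\{\cA(S_\sigma^n):\sigma\in\{-1,+1\}^n\big\}.
\]
The \emph{algorithm-dependent Rademacher complexity} is
$\Rad(\out,S_+^n)$.
\end{definition}

The \emph{$j$-th swap} exchanges $Z_j^{-1}$ and $Z_j^{+1}$. It preserves
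the joint law of the data. It also preserves the set $\out$, because it
only permutes the samples $S_\sigma^n$. Performing all $n$ swaps shows
that $\Rad(\out,S_-^n)$ and $\Rad(\out,S_+^n)$ have the same law.

\begin{theorem}\label{thm:main}
Every algorithm $\cA$ satisfies
\begin{equation}\label{eq:exp}
  \E[\gen(S^n)]\le 2\,\E\big[\Rad(\out,S_+^n)\big].
\end{equation}
Suppose in addition that $\ell(\theta,z)\in[h(\theta),h(\theta)+b]$ for
all $\theta$ and $z$, for some function $h$ and constant $b$. Let
$\rho=\essup\Rad(\out,S_+^n)$. Then for every $\delta\in(0,1]$, with
probability at least $1-\delta$,
\begin{equation}\label{eq:prob}
  \gen(S^n)\le 2\rho+b\sqrt{\frac{2\log(1/\delta)}{n}}.
\end{equation}
\end{theorem}

The right-hand side of \eqref{eq:prob} is at most half that of
\eqref{eq:old-prob}.

\begin{proof}
Let $d_i(\theta)=\frac1n\big(\ell(\theta,Z_i^{-1})-\ell(\theta,Z_i^{+1})\big)$,
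and attach random signs to the first $j$ of these differences:
\[
  G_j=\E_\sigma\Big[\max_{\theta\in\out}\Big(\sum_{i\le j}\sigma_i d_i(\theta)
      +\sum_{i>j}d_i(\theta)\Big)\Big],\qquad j=0,\ldots,n.
\]
The two ends of this sequence satisfy
\begin{equation}\label{eq:ends}
  \gen(S^n)\le\E[G_0\mid S_+^n],\qquad
  G_n\le\Rad(\out,S_-^n)+\Rad(\out,S_+^n).
\end{equation}
The first inequality holds because
$\gen(S^n)=\E[\sum_i d_i(\est)\mid S_+^n]$ and $\est\in\out$. The second
holds because the maximum of a sum is at most the sum of the maxima.

Let $G_{j-1}'$ be the value of $G_{j-1}$ after the $j$-th swap, which
has the same law as $G_{j-1}$. The swap fixes $\out$ and only replaces
$d_j$ by $-d_j$, so $G_j=\frac12(G_{j-1}+G_{j-1}')$. With
$D_j=\frac12(G_{j-1}-G_{j-1}')$ we therefore have
\begin{equation}\label{eq:swap}
  \E[\varphi(G_{j-1})]
  =\E\Big[\frac{\varphi(G_j+D_j)+\varphi(G_j-D_j)}{2}\Big]
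\end{equation}
for every function $\varphi$ for which the left-hand side exists.

Take $\varphi(x)=x$. The mean of $G_0$ exists in $(-\infty,\infty]$,
since $G_0\ge\sum_i d_i(\est)$. Hence
$\E[G_0]=\E[G_1]=\cdots=\E[G_n]$, and \eqref{eq:ends} gives
\eqref{eq:exp}.

Now take $\varphi(x)=e^{\lambda x}$ with $\lambda>0$. The range
condition gives $|d_j(\theta)|\le b/n$ for all $\theta$, so
$|D_j|\le b/n$ and
\[
  \E[e^{\lambda G_{j-1}}]=\E\big[e^{\lambda G_j}\cosh(\lambda D_j)\big]
  \le e^{\lambda^2b^2/(2n^2)}\,\E[e^{\lambda G_j}].
\]
By Jensen's inequality and \eqref{eq:ends}, it follows that
\begin{equation}\label{eq:mgf}
  \E[e^{\lambda\gen(S^n)}]\le\E[e^{\lambda G_0}]
  \le e^{\lambda^2b^2/(2n)}\,\E[e^{\lambda G_n}]
  \le e^{\lambda^2b^2/(2n)+2\lambda\rho}.
\end{equation}
We may assume $b>0$, $\delta<1$ and $\rho<\infty$, as \eqref{eq:prob} is
trivial otherwise. For $t=b\sqrt{2\log(1/\delta)/n}$ and
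$\lambda=nt/b^2$, Markov's inequality gives
$\Pr(\gen(S^n)>2\rho+t)\le e^{-nt^2/(2b^2)}=\delta$.
\end{proof}

\subsection{Consequences}\label{sec:consequences}

\paragraph{Randomized algorithms}
If the algorithm uses a random seed that is independent of the data,
then Theorem~\ref{thm:main} applies for each value of the seed, as in
\citet{sachs}.

\paragraph{Removing the essential supremum}
The bound $G_n\le2\rho$ entered only in the last step of \eqref{eq:mgf},
and it can be avoided.

\begin{corollary}\label{cor:conditional}
Under the range condition of Theorem~\ref{thm:main}, with probability at
least $1-\delta$,
\[
  \gen(S^n)\le\E[G_n\mid S_+^n]+b\sqrt{\frac{2\log(1/\delta)}{n}},
\]
where $G_n\le\Rad(\out,S_-^n)+\Rad(\out,S_+^n)$.
\end{corollary}

\begin{proof}
No swap changes $G_n$, so \eqref{eq:swap} also holds for the sequence
$H_j=G_j-G_n$, with the same $D_j$. Since
$\gen(S^n)-\E[G_n\mid S_+^n]\le\E[H_0\mid S_+^n]$ and $H_n=0$, the
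argument for \eqref{eq:mgf} bounds the moment generating function of
$\gen(S^n)-\E[G_n\mid S_+^n]$ at $\lambda>0$ by $e^{\lambda^2b^2/(2n)}$.
Apply Markov's inequality as before.
\end{proof}

\begin{remark}\upshape
Let $\mathcal D$ be uniform on $[0,1]$ and $\Theta=[0,1]^n$. Let
$\ell(\theta,z)$ be $0$ if $z$ is a coordinate of $\theta$, and $1$
otherwise. For $\cA(S^n)=S^n$, the set $\out$ almost surely realizes all
$2^n$ loss patterns on $S_+^n$. Thus $\Rad(\out,S_+^n)=1/2$ while
$\gen(S^n)=1$. Since $n$ is arbitrary, the coefficient $2$ of the
complexity cannot be lowered in \eqref{eq:exp} or \eqref{eq:prob}.

Suppose instead that $\cA$ returns $S^n$ when all $Z_i\le1/2$, and the
zero vector otherwise. Then still $\rho=1/2$, so \eqref{eq:prob} is
vacuous. But $0\le G_n\le1$, and $G_n=0$ unless every pair contains a
point of $[0,1/2]$. The complexity term in
Corollary~\ref{cor:conditional} therefore has mean at most $(3/4)^n$.
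\end{remark}

\paragraph{Bounding the complexity by a cover}
For the applications we need the standard discretization bound
\citep[cf.][Proposition~3]{sachs}.

\begin{proposition}\label{prop:cover}
Suppose that $\ell$ takes values in $[a,a+b]$ and that $\out$ is covered
by $N$ sets of diameter at most $\epsilon$. Then
\begin{align}
  \Rad(\out,S_+^n)&\le L\epsilon+b\sqrt{\frac{\log N}{2n}}
  &&\text{if $\ell$ is $L$-Lipschitz,}\label{eq:cover}\\
  G_n&\le 2L\epsilon+b\sqrt{\frac{2\log N}{n}}
  &&\text{if $\ell$ is $L$-weakly Lipschitz.}\label{eq:cover-weak}
\end{align}
\end{proposition}

\begin{proof}
For at most $N$ vectors $v\in[-c,c]^n$, let
$M=\frac1n\E_\sigma[\max_v\sum_i\sigma_iv_i]$. Jensen's inequality gives
$e^{\lambda M}\le\sum_v\prod_i\cosh(\lambda v_i/n)\le Ne^{\lambda^2c^2/(2n)}$.
Optimizing over $\lambda>0$ yields the lemma of \citet{massart}:
\begin{equation}\label{eq:massart}
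  M\le c\sqrt{2\log(N)/n}.
\end{equation}
Choose a point of $\out$ in each covering set that meets $\out$.
Restricting the maximum to these points lowers $\Rad(\out,S_+^n)$ by at
most $L\epsilon$ in the first case. It lowers $G_n$ by at most
$2L\epsilon$ in the second, because $g$ cancels in $d_i$. Now apply
\eqref{eq:massart} with $v_i=\ell(\theta,Z_i^{+1})-a-b/2$ and $c=b/2$,
or with $v_i=nd_i(\theta)$ and $c=b$.
\end{proof}

\section{Applications: recovering the known guarantees}
\label{sec:applications}

We now obtain Theorems~6, 7, 8 and~10 of \citet{sachs}, in that order
and with the same or smaller constants.

\subsection{Fractal dimensions}

For a finite set $F$ with at least two points, let $\Delta(F)$ be its
diameter and $\nabla(F)$ the largest distance from a point of $F$ to its
nearest neighbor in $F$. Let $T(F)$ be the least number of subsets
needed to cover $F$, if each must have at least two points and diameter
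at most $\nabla(F)$. The set is \emph{non-focal} if
$\nabla(F)<\Delta(F)$. Its finite Minkowski dimension \citep{alonso} is
then
\[
  \dim_{\rm fM}(F)=\frac{\log T(F)}{\log(\Delta(F)/\nabla(F))}.
\]

\begin{theorem}\label{thm:finite}
Let $\ell$ be $L$-Lipschitz with values in an interval of length $b$.
For every finite non-focal set $F\supseteq\out$,
\[
  \Rad(\out,S_+^n)\le L\nabla(F)
  +b\sqrt{\frac{\dim_{\rm fM}(F)}{2n}\log\frac{\Delta(F)}{\nabla(F)}}.
\]
\end{theorem}

\begin{proof}
Apply \eqref{eq:cover} with $N=T(F)$ and $\epsilon=\nabla(F)$.
\end{proof}

For the limit $n\to\infty$, let $\hat\Theta=\bigcup_n\out$. Its upper
Minkowski dimension is
$\overline{\dim}_{\mathcal M}(\hat\Theta)
=\limsup_{\epsilon\downarrow0}\log\Cov(\hat\Theta,\epsilon)/\log(1/\epsilon)$.

\begin{theorem}
If $\ell$ is as in Theorem~\ref{thm:finite}, then
\[
  \limsup_{n\to\infty}\frac{\Rad(\out,S_+^n)}{\sqrt{\log(n)/n}}
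  \le\frac b2\sqrt{\overline{\dim}_{\mathcal M}(\hat\Theta)}.
\]
\end{theorem}

\begin{proof}
We may assume that the dimension is finite. Apply \eqref{eq:cover} with
$N_n=\Cov(\hat\Theta,n^{-1/2})$ and $\epsilon=2n^{-1/2}$. The first term
is $o(\sqrt{\log(n)/n})$, and
$\limsup_n\log N_n/\log n\le\frac12\overline{\dim}_{\mathcal M}(\hat\Theta)$.
\end{proof}

\subsection{Generalization for SGD}

Let $\Theta\subset\mathbb R^p$ be compact and convex, with diameter at
most $r$ and Euclidean projection $\Pi_\Theta$. Fix a starting point in
$\Theta$ and indices $i_1,\ldots,i_T$. Projected stochastic gradient
descent (SGD) applies the map
$\theta\mapsto\Pi_\Theta(\theta-\eta\nabla_\theta\ell(\theta,z))$ with
$z=Z_{i_1},\ldots,Z_{i_T}$ in turn, and returns the last iterate.
Suppose that each $\ell(\cdot,z)$ is $\alpha$-strongly convex with
$\beta$-Lipschitz gradient, and that $0<\eta<2/\beta$. Then each of
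these maps is $\gamma$-Lipschitz with
$\gamma=\sqrt{1-2\alpha\eta+\alpha\beta\eta^2}<1$
\citep[Lemma~A.4]{park}. Let $m$ be the least nonnegative integer with
$\gamma^mr\le1/(2n)$. For $\gamma>0$ this is
$m=\max\{0,\lceil\log(2rn)/\log(1/\gamma)\rceil\}$.

\begin{theorem}
If, in addition, $\ell$ is $L$-weakly Lipschitz with values in
$[a,a+b]$, then with probability at least $1-\delta$ the output of SGD
satisfies
\[
  \gen(S^n)\le b\sqrt{\frac{2m\log2}{n}}
  +b\sqrt{\frac{2\log(1/\delta)}{n}}+\frac Ln.
\]
\end{theorem}

\begin{proof}
Group the outputs $\cA(S_\sigma^n)$ according to the signs
$\sigma_{i_t}$ used in the last $\min\{m,T\}$ steps. There are at most
$2^m$ groups. If $m\ge T$, each is a single point. Otherwise each lies
in the image of $\Theta$ under a fixed composition of $m$ updates, and
so has diameter at most $\gamma^mr\le1/(2n)$. Combine
\eqref{eq:cover-weak} with Corollary~\ref{cor:conditional}.
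\end{proof}

\subsection{Generalization for compression schemes and VC classes}

A \emph{$k$-compression scheme} selects a subsequence of $k\le n$
training points and returns a fixed function of that subsequence.

\begin{theorem}
For a $k$-compression scheme and losses in $[0,1]$,
\[
  \Rad(\out,S_+^n)\le\sqrt{\frac{k\log(2en/k)}{2n}}.
\]
\end{theorem}

\begin{proof}
Each output is determined by $k$ of the $2n$ points, so
$|\out|\le\binom{2n}{k}\le(2en/k)^k$. Subtract $1/2$ from the losses and
apply \eqref{eq:massart} with $c=1/2$.
\end{proof}

Similarly, consider the zero-one loss and a class of VC dimension $V$,
where $1\le V\le n$. Such a class realizes at most $(en/V)^V$ loss
patterns on $S_+^n$ \citep{sauer}. Hence every algorithm with outputs in
the class has $\Rad(\out,S_+^n)\le\sqrt{V\log(en/V)/(2n)}$.

\section{Conclusion and Future Work}

Both generalization bounds of \citet{sachs} follow from the swap
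identity \eqref{eq:swap}. The proof uses two properties of the finite
set $\out$: it contains the output of the algorithm, and no swap changes
it. The coefficient of the complexity in Theorem~\ref{thm:main} is
optimal, but we have not determined the best constant in the deviation
term. It would also be useful to replace the worst-case estimate
$|D_j|\le b/n$ by one that reflects the variance of the loss, which
might lead to fast rates.

\appendix

\section{Integrability in Section~\ref{sec:main}}\label{app}

The integrability convention served only to make $\sum_i d_i(\est)$
integrable. Under the range condition this sum is bounded, so
\eqref{eq:prob} does not depend on the convention. For \eqref{eq:exp},
there is nothing to prove unless $\E[\Rad(\out,S_+^n)]<\infty$. We check
that the convention then holds automatically.

Let $u_i=\ell(\cA(S_+^n),Z_i^{+1})-\ell(\cA(S_-^n),Z_i^{+1})$. Both
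parameters lie in $\out$, and keeping only these two in the maximum
gives
\[
  n\Rad(\out,S_+^n)\ge\frac12\,\E_\sigma\Big|\sum_{j=1}^n\sigma_ju_j\Big|
  \ge\frac{|u_i|}{2}.
\]
Thus $u_i$ is integrable. By Fubini's theorem there is a value $s$ of
$S_-^n$ for which $u_i$ is integrable over $S_+^n$ and $R(\cA(s))$ is
finite. Adding the integrable variable $\ell(\cA(s),Z_i^{+1})$ shows
that $\ell(\est,Z_i^{+1})$ is integrable. Then so is
$\ell(\est,Z_i^{+1})-u_i=\ell(\cA(S_-^n),Z_i^{+1})$, which has the same
law as $\ell(\est,Z_i^{-1})$.

\end{document}
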